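# Top-k under Arbitrary Support Constraints: the Exact Price of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping the $k$ entries of largest magnitude is the simplest projection onto a structured sparsity model. Such projections are discontinuous, and their convex relaxations gain continuity by violating the support constraints on some inputs. We ask how stable a substitute can be if every output must satisfy the constraints, and we answer exactly for every model. The best Euclidean Lipschitz constant is $\sqrt h$, where $h$ is the size of the largest minimal forbidden support. It does not depend on the dimension, the number of constraints, or their overlaps. If outputs may use a second, larger model, the best constant is $\sqrt{\chi/(\chi-1)}$, where $\chi$ is a fractional covering number. An optimal operator is obtained from one separable convex program, and it also has the best approximation factor of any continuous map. It can be computable in polynomial time even when the projection is NP-hard. We also give infinitely differentiable approximations with the same Lipschitz bound, and sharp results for masks and rank constraints.

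## 1 Introduction

Selection in neural networks often has to respect many cardinality constraints at once. A transposable sparse matrix limits the nonzeros in each row and each column of a block (Hubara et al., 2021). A mixture of experts can limit both the experts per token and the tokens per expert (Lepikhin et al., 2021). Other layers select matchings, forests, or the contents of a knapsack. In each case, the best admissible selection jumps as the input varies.

For one cardinality constraint, Sander et al. (2023) introduced a relaxed *top-$k$ in magnitude* that is continuous and has exact zeros. The number of zeros depends on the input, however, and the output is dense when all entries tie at a nonzero value. Every gradient of a convex function has a similar defect (Proposition 1).

With one constraint, a familiar repair is to soft-threshold at the $(k+1)$-th magnitude. This repair behaves badly when constraints overlap. Suppose one coordinate conflicts with each of the other $n-1$, and we shrink every entry by its largest rival. Moving that coordinate then moves $n-1$ outputs, so the Lipschitz constant is at least $\sqrt{n-1}$. Enforcing the constraints one after another only gives a product of their constants.

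*How stable can a top-$k$ in magnitude be when it must obey an arbitrary system of support constraints?* We determine the optimal constant for every system. In the example above it is $\sqrt2$. Our contributions are as follows.

- Following related work (§2) and background (§3), we state the exact formula in §4 (Theorem 1). It includes the cost of agreeing with the hard operator on all inputs with a prescribed margin.
- We attain the formula by deforming the quadratic operator of Sander et al. The matching lower bound assumes no symmetry. We also treat masks and ranks.
- In §5, we compute the operator from linear programming relaxations, reduce pairwise conflicts to isotonic optimization, and construct a $C^\infty$ version.
- In §6, we evaluate the constant for capacities, graphs, matroids and knapsacks. We deduce that an intersection of models never costs more than its worst member.

## 2 Related work

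**Relaxed selection.** Blondel et al. (2020) and Sander et al. (2023) regularize linear programs over the permutahedron. Niculae et al. (2018) treat general marginal polytopes, and Vivier-Ardisson et al. (2026) smooth dynamic programs for top-$k$ and knapsack. All of these operators are gradients of convex functions. The budget enforced by Antczak et al. (2026) constrains the sum of the outputs. Our constraints concern the support.

**Thresholding and approximate projections.** Structured sparsity models are standard in compressed sensing (Baraniuk et al., 2010). Hegde et al. (2015) use approximate projections with outputs in a larger model, without requiring continuity. Liu and Barber (2020) show that continuity limits the optimization guarantees of thresholding rules. Traonmilin et al. (2024) study Lipschitz constants with one argument restricted to the model, a quantity that is at most $2$ for the hard projection.

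**Lipschitz algorithms.** Kumabe and Yoshida (2023, 2025) and Liu et al. (2024) stabilize combinatorial algorithms by regularizing a linear program and then rounding. We borrow this plan, together with threshold rounding (Hochbaum, 1982). They measure an $\ell_1$ transport distance between random output sets, so their bounds are not directly comparable to ours.

**Lipschitz retractions.** The closest earlier result we know covers pairwise conflicts, where $h=2$. The admissible vectors then form a CAT(0) orthant space (Billera et al., 2001; Miller et al., 2015), whose path metric is within $\sqrt2$ of the Euclidean metric. The extension theorem of Lang and Schroeder (1997) therefore yields a nonconstructive $\sqrt2$-Lipschitz retraction. The CAT(0) property fails whenever $h\ge3$. We know of no earlier dimension-free bound for general models, and our proofs do not use this theory.

## 3 Background

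**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\circ$ for the entrywise product. Scalar functions act entrywise. For $K\subseteq[n]$, let $1_K$ be its indicator vector and $x_K:=x\circ1_K$. The probability vectors supported in $N$ form the simplex $\Delta(N)$.

**Sparsity models.** A *model* is a family $\mathcal K$ of subsets of $[n]$ that contains all singletons and is closed under taking subsets. We set
$$S(\mathcal K):=\{x\in\mathbb R^n:\operatorname{supp}x\in\mathcal K\},\qquad P(\mathcal K):=\operatorname{conv}\{1_K:K\in\mathcal K\}.$$
The hard operator sends $x$ to $x_K$, where $K\in\mathcal K$ maximizes $\|x_K\|$. This is a nearest point of $S(\mathcal K)$. For the model of all sets of size at most $k$, it is the top-$k$ in magnitude.

Throughout, we fix a *target* model $\mathcal K$ and a *budget* model $\mathcal M\supseteq\mathcal K$ with $[n]\notin\mathcal M$. A map is **feasible** if all its values lie in $S(\mathcal M)$. The main case is $\mathcal M=\mathcal K$.

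**Fractional covers.** Define
$$\kappa^\star:=\max_{N\notin\mathcal M}\ \max_{z\in P(\mathcal K)}\ \min_{i\in N}z_i,\qquad L^\star:=\frac1{\sqrt{1-\kappa^\star}}.\tag{1}$$
Equivalently, $\chi:=1/\kappa^\star$ is the least total weight of a fractional cover, by members of $\mathcal K$, of a set outside $\mathcal M$. Thus $L^\star=\sqrt{\chi/(\chi-1)}$.

Every $K\in\mathcal K$ misses a point of every $N\notin\mathcal M$, so $\sum_{i\in N}z_i\le|N|-1$ on $P(\mathcal K)$. Since also $1_{[n]}/n\in P(\mathcal K)$, we have $1/n\le\kappa^\star\le1-1/n$.

The maximum in (1) is attained at an inclusion-minimal $N$. If $\mathcal M=\mathcal K$, averaging the indicators of the sets $N\setminus\{i\}$ attains the value $1-1/|N|$. Hence
$$\mathcal M=\mathcal K\quad\Longrightarrow\quad\kappa^\star=1-1/h,\qquad L^\star=\sqrt h,$$
where $h$ is the largest size of a minimal set outside $\mathcal K$.

**Gradient operators.** The following consequence of standard convex analysis explains why a different construction is needed. Appendix A.1 contains the argument.

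> **Proposition 1** (Feasible gradients are degenerate). If $f:\mathbb R^n\to\mathbb R$ is convex and differentiable and $\nabla f$ is feasible, then some coordinate of $\nabla f$ vanishes identically.

## 4 Proposed framework

**Exactness.** Let $0\le\gamma<1$. We call a map $T$ **$\gamma$-exact** if
$$T(u_K+\gamma u_{K^c})=u_K$$
whenever $u\in\mathbb R^n$ and $K\in\mathcal K$ maximizes $\|u_K\|$. For $\gamma=0$, this says that $T$ fixes $S(\mathcal K)$ pointwise. For $\gamma>0$, it says that $T$ agrees with the hard operator whenever the selection would survive dividing the rejected entries by $\gamma$. This is a margin condition in the spirit of Bilu and Linial (2012).

> **Theorem 1** (Price of continuity). For all $\mathcal K\subseteq\mathcal M$ as above and all $\gamma\in[0,1)$,
> $$\min\{\operatorname{Lip}(T):T\text{ feasible and }\gamma\text{-exact}\}=\frac{L^\star}{1-\gamma}.$$
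> Some minimizer also satisfies
> $$\|x-T(x)\|\le L^\star\operatorname{dist}(x,S(\mathcal K))\quad\text{for all }x,$$
> and no continuous feasible map satisfies this with a smaller factor. In particular, the best Lipschitz constant of a retraction of $\mathbb R^n$ onto $S(\mathcal K)$ is $\sqrt h$.

The theorem follows from Propositions 3 and 4 below.

**The operator.** Call $(Q,\kappa)$ a *valid pair* if $0<\kappa<1$, $Q$ is a polytope with $P(\mathcal K)\subseteq Q\subseteq[0,1]^n$, and
$$\{i:z_i>\kappa\}\in\mathcal M\quad\text{for all }z\in Q.$$
By (1), the pair $(P(\mathcal K),\kappa^\star)$ is valid. Given a valid pair, set
$$\eta:=1-\kappa,\qquad c:=\gamma+(1-\gamma)\kappa,\qquad W:=\gamma1_{[n]}+(1-\gamma)Q.$$
Note that $c\ge\kappa$ and $1-c=(1-\gamma)\eta$. For $t\in(0,1]$, define
$$r(t):=\Big(1-\frac ct\Big)_+,\qquad g(t):=\frac{\eta-r(t)}t,\tag{2}$$
and put $r(0):=0$. A primitive of $g$ is
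$$U(t):=\begin{cases}\eta\log t,&t\le c,\\ 1+\log c-\kappa\log t-c/t,&t\ge c,\end{cases}$$
with $U(0):=-\infty$. This function is strictly concave on $(0,1]$. Our operator is
$$w(x)\in\operatorname*{argmax}_{w\in W}\ \Phi_x(w),\qquad \Phi_x(w):=\sum_{i\in\operatorname{supp}x}x_i^2\,U(w_i),\qquad T(x):=\frac{x\circ r(w(x))}{1-c}.\tag{3}$$

The weights $w(x)$ can change arbitrarily fast near the origin. We have paired $r$ with $g$ so that the product $x\circ r(w(x))$ is nevertheless stable. The next inequality expresses this, and Appendix A.2 writes its defect as a sum of three nonnegative terms.

> **Proposition 2** (Two-point inequality). Define $r,g$ by (2) with any $c\in[\kappa,1)$. For all $a,b\in\mathbb R$ and $s,t\in(0,1]$,
> $$\big(a\,r(s)-b\,r(t)\big)^2+\big(a^2g(s)-b^2g(t)\big)(s-t)\le\eta\,(a-b)^2.$$

When we sum over the coordinates of two solutions of (3), the optimality conditions make the second term nonnegative. This step uses only the convexity of $W$, which is why the number of constraints plays no role.

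> **Proposition 3** (Upper bounds). For every valid pair, the map $T$ in (3) is well defined and feasible. Moreover:
>
> 1. $\operatorname{Lip}(T)\le\dfrac1{(1-\gamma)\sqrt\eta}$.
> 2. $T$ is $\gamma$-exact if $\gamma=0$ or $Q=P(\mathcal K)$.
> 3. $\|x-T(x)\|\le\eta^{-1/2}\operatorname{dist}(x,S(\mathcal K))$ for all $x$.

The proof is in Appendix A.3.

**Optimality.** Every continuous feasible map erases the whole support of some nonzero input. This is a form of the lemma of Knaster, Kuratowski and Mazurkiewicz (1929). In Appendix A.4, we compare that input with one on which the output is prescribed.

> **Proposition 4** (Lower bounds). Let $F$ be continuous and feasible. Then some $u\ne0$ satisfies
> $$\|u-F(u)\|\ge\|u\|\ge L^\star\operatorname{dist}(u,S(\mathcal K)).$$
> If $F$ is also $\gamma$-exact, then $\operatorname{Lip}(F)\ge L^\star/(1-\gamma)$.

**Relation to the earlier operator.** By Propositions 2 and 3 of Sander et al. (2023), their top-$k$ in magnitude with regularizer $\frac\lambda2\|\cdot\|^2$ is
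$$y_i=\frac{x_iz_i}{1+\lambda z_i},\qquad z\in\operatorname*{argmin}_{z\in[0,1]^n,\ \sum_i z_i=k}\ \sum_i\frac{x_i^2}{1+\lambda z_i}.$$
For the same model, setting $\kappa=0$ and $\gamma=1/(1+\lambda)$ in (3) gives exactly $(1+\lambda)y$. Up to scale, their operator is therefore the endpoint of our family at which no budget is imposed. For $\kappa>0$, the potential $U$ combines the reciprocal term of the $k$-support norm (Argyriou et al., 2012) with the logarithmic term of the $k$-support negentropy of Sander et al.

**Masks.** Routers use the indicator of the selected set. Call $K$ *$\lambda$-plausible* at $x$ if it maximizes $\langle x',1_K\rangle$ over $\mathcal K$ for some $x'$ with $\|x'-x\|_\infty\le\lambda/2$. A map $M$ is **$\lambda$-faithful** if $M(x)_i=1$ when $i$ lies in every plausible set, and $M(x)_i=0$ when it lies in none.

For $\lambda>0$, let $\rho(t):=(t-\kappa^\star)_+/(1-\kappa^\star)$, and let $\psi$ be a primitive of $\frac\lambda2(t-1+\rho(t))$. Define
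$$M(x):=\rho(z(x)),\qquad z(x):=\operatorname*{argmax}_{z\in P(\mathcal K)}\ \langle x,z\rangle-\sum_i\psi(z_i).\tag{4}$$

> **Proposition 5** (Masks). The map (4) is feasible, $\lambda$-faithful and $(L^\star/\lambda)$-Lipschitz. Conversely, suppose that for some $N\notin\mathcal M$, the subsets of $N$ belonging to $\mathcal K$ are exactly those of size at most $k$. Then every feasible $\lambda$-faithful map has Lipschitz constant at least $\lambda^{-1}(1-k/|N|)^{-1/2}$. In particular, the optimum is $\sqrt h/\lambda$ whenever $\mathcal M=\mathcal K$.

Both directions are proved in Appendix A.5.

**Rank constraints.** Partition $[n]$ into blocks and consider real block-diagonal $n\times n$ matrices. Let $\sigma(X)\in\mathbb R^n$ list the singular values block by block. A model invariant under permutations within blocks then describes a joint constraint on the ranks of the blocks.

> **Proposition 6** (Joint rank budgets). Suppose $\mathcal K$ and $\mathcal M$ are invariant under permutations within blocks. Among maps from block-diagonal matrices to $\{X:\sigma(X)\in S(\mathcal M)\}$ that fix every $X$ with $\sigma(X)\in S(\mathcal K)$, the least Lipschitz constant is $L^\star$.

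For example, the best retraction onto matrices of rank at most $k<n$ has constant $\sqrt{k+1}$. Appendix A.6 gives the proof.

## 5 Algorithms

**Relaxed polytopes.** Optimizing over $P(\mathcal K)$ may be hard, but for $\gamma=0$ any valid pair suffices. If $\mathcal M=\mathcal K$, then
$$Q=\Big\{z\in[0,1]^n:\sum_{i\in N}z_i\le|N|-1\ \text{ for all minimal }N\notin\mathcal K\Big\}\tag{5}$$
is valid with $\kappa=1-1/h$. Indeed, each minimal forbidden $N$ contains a coordinate with $z_i\le1-1/|N|\le\kappa$. Thus the standard linear relaxation already attains both optimal constants. Feasibility also survives an inexact solve.

> **Proposition 7** (Inexact solutions). Suppose $\hat w\in W$ satisfies $\Phi_x(\hat w)\ge\max_W\Phi_x-\varepsilon$. Then $\hat y:=x\circ r(\hat w)/(1-c)$ lies in $S(\mathcal M)$, and
> $$\|\hat y-T(x)\|\le\frac1{c(1-c)}\sqrt{\frac{2\varepsilon}{\min(\eta,c)}}.$$

Consequently, given the list of minimal forbidden sets, the optimal retraction can be computed to error $\varepsilon\|x\|$ in time polynomial in the input size and $\log(1/\varepsilon)$. Appendix A.7 justifies both statements.

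**Reduction to isotonic optimization.** For $h=2$, the minimal forbidden sets are the edges of a conflict graph. The hard operator solves maximum-weight independent set, which is NP-hard. For our retraction, the doubling construction of Nemhauser and Trotter (1975) gives the separable isotonic problem
$$\max_{a,b\in[0,1]^n}\ \Phi_x(a)+\Phi_x(1_{[n]}-b)\quad\text{s.t.}\quad a_i\le b_j,\ \ a_j\le b_i\ \text{ for each edge }\{i,j\}.$$
If $(a,b)$ solves it, then $z=(a+1_{[n]}-b)/2$ solves (3) over (5). To see this, note that $z\in Q$ and that $2\Phi_x(z)$ is at least the isotonic value, by concavity. Conversely, any $z'\in Q$ gives an admissible pair $(z',1_{[n]}-z')$ of value $2\Phi_x(z')$.

**Differentiation.** No feasible map that fixes $S(\mathcal K)$ is differentiable at $0$. Its derivative would be the identity, so its value at $t1_{[n]}$ would have full support for small $t>0$. An arbitrarily small loss of exactness removes this obstacle.

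Write $W=\{w:\ell_j(w)\ge0,\ 1\le j\le J\}$ with nonconstant affine $\ell_j$, and let $\Omega:=\sum_j\log\ell_j$. For $0<\delta<1-c$, let $\xi$ be a random variable with a $C^\infty$ density supported in $[c,c+\delta]$. Set
$$r_\delta(t):=\mathbb E(1-\xi/t)_+,\qquad g_\delta(t):=\frac{\eta-r_\delta(t)}t.$$
Let $U_\delta$ be the primitive of $g_\delta$ with $U_\delta(c)=U(c)$, and define
$$w_\delta(x):=\operatorname*{argmax}_{w\in\operatorname{int}W}\ \sum_ix_i^2U_\delta(w_i)+\delta\,\Omega(w),\qquad T_\delta(x):=\frac{x\circ r_\delta(w_\delta(x))}{1-c}.$$

> **Proposition 8** (Smooth operator). The map $T_\delta$ is $C^\infty$ and feasible, and $\operatorname{Lip}(T_\delta)\le\frac1{(1-\gamma)\sqrt\eta}$. For a constant $C$ independent of $x$ and $\delta$,
> $$\|T_\delta(x)-T(x)\|\le C\sqrt\delta\,(1+\|x\|).$$
> With $w=w_\delta(x)$ and $H:=-\operatorname{diag}(x^2\circ g_\delta'(w))-\delta\nabla^2\Omega(w)\succ0$, the Jacobian is
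> $$\partial T_\delta(x)=\frac{\operatorname{diag}(r_\delta(w))+2\operatorname{diag}(x\circ r_\delta'(w))\,H^{-1}\operatorname{diag}(x\circ g_\delta(w))}{1-c}.$$

The backward pass thus needs one positive definite linear solve. The proof is in Appendix A.8.

## 6 Applications

**Intersections.** Let $\mathcal K=\bigcap_j\mathcal K_j$ and $\mathcal M=\bigcap_j\mathcal M_j$. A set outside $\mathcal M$ is outside some $\mathcal M_j$, and $P(\mathcal K)\subseteq P(\mathcal K_j)$. Hence (1) gives
$$L^\star(\mathcal K,\mathcal M)\le\max_jL^\star(\mathcal K_j,\mathcal M_j).$$

**Overlapping capacities.** Take any groups $E_1,E_2,\ldots\subseteq[n]$. Let $\mathcal K$ allow $k\ge1$ nonzeros per group and $\mathcal M$ allow $m\ge k$, and assume some group has more than $m$ elements. The polytope $\{z\in[0,1]^n:\sum_{i\in E_j}z_i\le k\ \forall j\}$ is valid with $\kappa=k/(m+1)$. Averaging over the $k$-subsets of $m+1$ points in one group shows that this threshold equals $\kappa^\star$. The lower bound in Proposition 5 is also sharp here.

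**Matroids.** Let $\mathcal K$ be a matroid, and let $\mathcal M$ consist of unions of $t\ge2$ independent sets. By the covering theorem of Edmonds (1965), each $N\notin\mathcal M$ contains a set $A$ with $|A|>t\operatorname{rank}(A)$. Since $\sum_{i\in A}z_i\le\operatorname{rank}(A)$ on $P(\mathcal K)$, we get $\kappa^\star<1/t$.

**Knapsacks.** Take item sizes $0<a_i\le B$, target capacity $B$ and budget $B'>B$. The polytope $\{z\in[0,1]^n:\langle a,z\rangle\le B\}$ is valid with $\kappa=B/B'$.

The table collects the resulting constants, always assuming $[n]\notin\mathcal M$.

| Target | Budget | $L^\star$ |
|---|---|---|
| Matchings, or independent sets, of any graph | same | $\sqrt2$ |
| Transposable 2:4 patterns | same | $\sqrt3$ |
| $k$ per group, any overlaps | $m$ per group | $\sqrt{(m+1)/(m+1-k)}$ |
| Forests of a graph whose longest cycle has length $\ell$ | same | $\sqrt\ell$ |
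| Forests of any graph | two forests | $<\sqrt2$ |
| Any matroid | $t$ independent sets | $<\sqrt{t/(t-1)}$ |
| Knapsack of capacity $B$ | capacity $B'$ | $\le\sqrt{B'/(B'-B)}$ |

**Sparse Lipschitz extension.** Let $f$ be a $1$-Lipschitz map from a subset of a Hilbert space into $S(\mathcal K)$. By the theorem of Kirszbraun (1934), it has a $1$-Lipschitz extension to the whole space with values in $\mathbb R^n$. Composing with our retraction gives a $\sqrt h$-Lipschitz extension with values in $S(\mathcal K)$. Taking $f$ to be the identity of $S(\mathcal K)$ shows that $\sqrt h$ is sharp for every model.

## 7 Discussion

**Behavior at ties.** Our operator shrinks entries that compete closely, and it may erase all of them. Proposition 4 shows that some such loss is unavoidable for continuous feasible maps. A larger budget can reduce the cost sharply, as the two rows on forests illustrate.

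**Scope.** Our results are theoretical, and we make no claim about training accuracy. For $\gamma>0$, our exactness guarantee uses the true polytope $P(\mathcal K)$. Computing $\kappa^\star$ can be hard, although any upper bound below $1$ can be used in Proposition 3. We leave open the optimal constants in other norms, and the optimal mask constant for general pairs $\mathcal M\ne\mathcal K$.

## 8 Conclusion

One fractional covering number determines both the best stability and the best accuracy of a continuous operator with constrained support. A single separable convex program attains both optima for every sparsity model. Without slack, the answer depends only on the size of the largest minimal forbidden support.

## References

- Andersson, Carlsson, Perfekt (2016). Operator-Lipschitz estimates for the singular value functional calculus. *Proc. AMS*.
- Antczak, Wojciechowicz, Książek, Mazur, Struski, Tabor (2026). Fast LapSum: exact differentiable top-$k$ at million scale. arXiv:2608.06912.
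- Argyriou, Foygel, Srebro (2012). Sparse prediction with the $k$-support norm. *NeurIPS*.
- Baraniuk, Cevher, Duarte, Hegde (2010). Model-based compressive sensing. *IEEE Trans. Inf. Theory*.
- Billera, Holmes, Vogtmann (2001). Geometry of the space of phylogenetic trees. *Adv. Appl. Math.*
- Bilu, Linial (2012). Are stable instances easy? *Combin. Probab. Comput.*
- Blondel, Teboul, Berthet, Djolonga (2020). Fast differentiable sorting and ranking. *ICML*.
- Edmonds (1965). Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*.
- Grötschel, Lovász, Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*.
- Hegde, Indyk, Schmidt (2015). Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*.
- Hochbaum (1982). Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.*
- Hubara et al. (2021). Accelerated sparse neural training: a provable and efficient method to find N:M transposable masks. *NeurIPS*.
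- Kirszbraun (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*
- Knaster, Kuratowski, Mazurkiewicz (1929). Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*
- Kumabe, Yoshida (2023). Lipschitz continuous algorithms for graph problems. *FOCS*.
- Kumabe, Yoshida (2025). Lipschitz continuous algorithms for covering problems. *SODA*.
- Lang, Schroeder (1997). Kirszbraun's theorem and metric spaces of bounded curvature. *GAFA*.
- Lepikhin et al. (2021). GShard: scaling giant models with conditional computation and automatic sharding. *ICLR*.
- Liu, Barber (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference*.
- Liu, Velegkas, Yoshida, Zhou (2024). Pointwise Lipschitz continuous graph algorithms. arXiv:2405.08938.
- Miller, Owen, Provan (2015). Polyhedral computational geometry for averaging metric phylogenetic trees. *Adv. Appl. Math.*
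- Niculae, Martins, Blondel, Cardie (2018). SparseMAP: differentiable sparse structured inference. *ICML*.
- Rockafellar (1970). *Convex Analysis*.
- Sander, Puigcerver, Djolonga, Peyré, Blondel (2023). Fast, differentiable and sparse top-$k$: a convex analysis perspective. *ICML*. arXiv:2302.01425.
- Traonmilin, Aujol, Guennec (2024). Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607.
- Vivier-Ardisson, Sander, Parmentier, Blondel (2026). Differentiable knapsack and top-$k$ operators via dynamic programming. arXiv:2601.21775.

## Appendix A. Proofs

### A.1 Gradient operators – Proof of Proposition 1

The range of $\nabla f$ lies between the relative interior of $\operatorname{dom}f^*$ and $\operatorname{dom}f^*$ itself (Rockafellar, 1970, Theorems 23.4 and 23.5). Its closure is therefore a convex subset of the closed set $S(\mathcal M)$. A convex set contains a point whose support is the union of the supports of all its points: take a generic convex combination of finitely many of them. This union belongs to $\mathcal M$, so it is not $[n]$. ∎

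### A.2 Two-point inequality – Proof of Proposition 2

Put $p=r(s)$ and $q=r(t)$. Let $D$ be the right side minus the left side, viewed as a quadratic form in $(a,b)$. The coefficient of $ab$ is $-2(\eta-pq)$. The coefficient of $a^2$ is
$$\eta-p^2-(\eta-p)\Big(1-\frac ts\Big)=(\eta-pq)\frac ts+\frac ps\big[s(1-p)-t(1-q)\big].$$
Now $s(1-p)=\min(s,c)$ and $t(1-q)=\min(t,c)$. Since $p>0$ forces $s>c$, the last term equals $p\,(c-t)_+/s$. The coefficient of $b^2$ is symmetric. Hence
$$D=(\eta-pq)\frac{(at-bs)^2}{st}+\frac{a^2p\,(c-t)_+}s+\frac{b^2q\,(c-s)_+}t.$$
Each term is nonnegative, because $0\le p,q\le1-c\le\eta<1$. ∎

### A.3 Upper bounds – Proof of Proposition 3

**Existence and feasibility.** The function $g$ is continuous and nonnegative on $(0,1]$. Using $\kappa t\le c$, we have
$$g'(t)=-\frac\eta{t^2}\le-\eta\quad(t<c),\qquad g'(t)=\frac{\kappa t-2c}{t^3}\le-c\quad(t>c).\tag{6}$$
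So $U$ is strictly concave. The function $\Phi_x$ is upper semicontinuous on the compact set $W$, which contains a strictly positive vector. A maximizer $w$ therefore exists, and its coordinates on $\operatorname{supp}x$ are positive and unique. Thus $T$ is well defined.

We read $x_i^2g(w_i)$ as $0$ when $x_i=0$. A point $w\in W$ that is positive on $\operatorname{supp}x$ is a maximizer if and only if
$$\sum_ix_i^2g(w_i)(v_i-w_i)\le0\quad\text{for all }v\in W.\tag{7}$$
Write $w=\gamma1_{[n]}+(1-\gamma)z$ with $z\in Q$. If $T(x)_i\ne0$, then $w_i>c$, which means $z_i>\kappa$. Validity gives $\operatorname{supp}T(x)\in\mathcal M$.

**Lipschitz constant.** Let $w,w'$ be maximizers for $x,x'$. Test (7) for each against the other and add:
$$\sum_i\big(x_i^2g(w_i)-(x_i')^2g(w_i')\big)(w_i-w_i')\ge0.$$
Proposition 2 extends by continuity to the cases $(a,s)=(0,0)$ and $(b,t)=(0,0)$, so it applies to every coordinate. Summing it gives
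$$\|x\circ r(w)-x'\circ r(w')\|^2\le\eta\|x-x'\|^2.$$
Divide by $(1-c)^2=(1-\gamma)^2\eta^2$.

**Exactness.** Let $K$ maximize $\|u_K\|$, and put $x=u_K+\gamma u_{K^c}$ and $w=1_K+\gamma1_{K^c}\in W$. We have $g(1)=\gamma\eta$. If $\gamma=0$, every term of (7) vanishes.

If $\gamma>0$, then $g(\gamma)=\eta/\gamma$, so $x_i^2g(w_i)=\gamma\eta u_i^2$ for every $i$. Condition (7) becomes $\sum_iu_i^2z_i\le\|u_K\|^2$ for all $z\in Q$, which holds when $Q=P(\mathcal K)$.

In both cases $w$ is a maximizer. Since $r(1)=1-c$ and $r(\gamma)=0$, we get $T(x)=u_K$.

**Approximation.** Choose $K\in\mathcal K$ with $\|x_{K^c}\|=\operatorname{dist}(x,S(\mathcal K))$. All sums below are restricted to $\operatorname{supp}x$. With $w=w(x)$, put
$$\theta_i:=1-\frac{r(w_i)}{1-c}\in[0,1],\qquad d_i:=\gamma+(1-\gamma)\theta_i\ge\theta_i.$$
Then $(x-T(x))_i=\theta_ix_i$ and $g(w_i)=\eta d_i/w_i$. Taking $v=1_K+\gamma1_{K^c}$ in (7) yields
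$$\sum_{i\in K}x_i^2d_i\Big(\frac1{w_i}-1\Big)\le\sum_{i\notin K}x_i^2d_i\Big(1-\frac\gamma{w_i}\Big).\tag{8}$$
Since $c/w_i\ge1-r(w_i)=c+(1-\gamma)\eta\theta_i$, we have
$$c\Big(\frac1{w_i}-1\Big)\ge(1-\gamma)\eta\theta_i,\qquad c\Big(1-\frac\gamma{w_i}\Big)\le(1-\gamma)(c-\gamma\eta\theta_i).$$
Substituting in (8) and using $d_i\ge\theta_i$ on the left gives
$$\eta\sum_{i\in K}x_i^2\theta_i^2\le\sum_{i\notin K}x_i^2d_i(c-\gamma\eta\theta_i).$$
Therefore
$$\eta\|x-T(x)\|^2\le\sum_{i\notin K}x_i^2\Big[\eta\theta_i^2+\big(\gamma+(1-\gamma)\theta_i\big)(c-\gamma\eta\theta_i)\Big].$$
The bracket is a quadratic in $\theta_i$ with positive leading coefficient $\eta(1-\gamma(1-\gamma))$. It equals $\gamma c\le1$ at $0$, and $\eta+c-\gamma\eta=1$ at $1$. By convexity it is at most $1$ on $[0,1]$. ∎

### A.4 Lower bounds – Proof of Proposition 4

We first prove the following claim.

$(\ast)$ *If $N\notin\mathcal M$ and $F:\Delta(N)\to S(\mathcal M)$ is continuous, then $u\circ F(u)=0$ for some $u\in\Delta(N)$.*

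By Brouwer's theorem, $u\mapsto\operatorname{proj}_{\Delta(N)}(u-|F(u)|)$ has a fixed point $u$. The optimality condition for the projection says that $u$ minimizes $v\mapsto\langle v,|F(u)|\rangle$ over $\Delta(N)$. Feasibility forces $F(u)$ to vanish at some coordinate of $N$, so this minimum is $0$. This proves $(\ast)$.

Now let $N$ and $z$ attain the maxima in (1), and take $u$ from $(\ast)$. Let $K\in\mathcal K$ maximize $\|u_K\|$, and put $\mu:=\|u_K\|^2/\|u\|^2$. Since $z$ is an average of indicators of members of $\mathcal K$,
$$\|u_K\|^2\ge\sum_iz_iu_i^2\ge\kappa^\star\|u\|^2.$$
Thus $\mu\ge\kappa^\star$ and $\operatorname{dist}(u,S(\mathcal K))^2\le(1-\kappa^\star)\|u\|^2$. Also $\|u-F(u)\|\ge\|u\|$, because $u$ and $F(u)$ have disjoint supports. This is the first assertion.

For the second, let $t:=1/(\mu+\gamma(1-\mu))$ and $v:=t(u_K+\gamma u_{K^c})$. Exactness applied to $tu$ gives $F(v)=tu_K$. Hence
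$$\|F(v)-F(u)\|^2\ge t^2\mu\|u\|^2>0.$$
On the other hand, $v-u=t(1-\gamma)\big((1-\mu)u_K-\mu u_{K^c}\big)$, so
$$\|v-u\|^2=t^2(1-\gamma)^2\mu(1-\mu)\|u\|^2.$$
Any Lipschitz bound $L$ for $F$ therefore satisfies
$$1\le L^2(1-\gamma)^2(1-\mu)\le L^2(1-\gamma)^2(1-\kappa^\star).\qquad∎$$

Together with Proposition 3 for the pair $(P(\mathcal K),\kappa^\star)$, this proves Theorem 1.

### A.5 Masks – Proof of Proposition 5

**Upper bound.** Put $\eta=1-\kappa^\star$. Feasibility follows from the validity of $(P(\mathcal K),\kappa^\star)$. The point $z=z(x)$ maximizes $\langle x-\psi'(z),\cdot\rangle$ over $P(\mathcal K)$, and $|\psi'|\le\lambda/2$ on $[0,1]$. So $z$ is an average of indicators of plausible sets. Since $\rho(0)=0$ and $\rho(1)=1$, the map $M$ is faithful.

For two inputs, denote the differences of $x,z,M$ by $\bar x,\bar z,\bar M$. The function $\rho$ is nondecreasing and $(1/\eta)$-Lipschitz, so $\langle\bar M,\bar z\rangle\ge\eta\|\bar M\|^2$. Adding the two optimality conditions gives
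$$\frac\lambda2\big(\|\bar z\|^2+\eta\|\bar M\|^2\big)\le\langle\bar x,\bar z\rangle\le\frac\lambda2\|\bar z\|^2+\frac1{2\lambda}\|\bar x\|^2.$$
Hence $\|\bar M\|\le\|\bar x\|/(\lambda\sqrt\eta)$.

**Lower bound.** Let $M$ be any Lipschitz, feasible and faithful map. Fix $\lambda'>\lambda$, and consider inputs equal to $-\lambda'$ outside $N$. Their plausible sets are subsets of $N$ of size at most $k$.

Suppose an entry $i\in N$ is at least $\lambda'$, and that all but at most $k-1$ of the other entries in $N$ are smaller than it by at least $\lambda'$. Then $i$ lies in every plausible set. Otherwise we could add $i$, or swap it for one of those smaller entries, and increase the perturbed score.

For $u\in\Delta(N)$, put $x(u):=\lambda'(1_N-1_{N^c}+ku)$. By $(\ast)$, there is a $u$ such that $M(x(u))$ vanishes on $\operatorname{supp}u$. If $|\operatorname{supp}u|\le k$, then some $u_i\ge1/k$, and the preceding paragraph forces $M(x(u))_i=1$. This is a contradiction. So a set $K$ of $k$ largest coordinates of $u$ lies in $\operatorname{supp}u$.

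Set $y:=x(u)+\lambda'\big(1_K-\frac k{|N|}1_N\big)$. By the same observation, $M(y)$ equals $1$ on $K$. Thus
$$\|M(y)-M(x(u))\|^2\ge k,\qquad\|y-x(u)\|^2=(\lambda')^2k\,(1-k/|N|).$$
Let $\lambda'\downarrow\lambda$. When $\mathcal M=\mathcal K$, apply this to a minimal forbidden set of size $h$, with $k=h-1$. ∎

### A.6 Rank constraints – Proof of Proposition 6

**Upper bound.** We use the doubly substochastic argument found, for example, in Andersson et al. (2016). Take $T$ with $\gamma=0$ and the pair $(P(\mathcal K),\kappa^\star)$. By uniqueness in (3), $T$ commutes with signed permutations within blocks.

Take blockwise singular value decompositions $X=A\operatorname{diag}(x)B^\top$ and $X'=A'\operatorname{diag}(x')B'^\top$. Define $Y,Y'$ by replacing $x,x'$ with $y=T(x)$ and $y'=T(x')$. With $C:=(A^\top A')\circ(B^\top B')$,
$$(L^\star)^2\|X-X'\|^2-\|Y-Y'\|^2=(L^\star)^2\big(\|x\|^2+\|x'\|^2-2x^\top Cx'\big)-\big(\|y\|^2+\|y'\|^2-2y^\top Cy'\big).$$
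The right side is affine in $C$. At a blockwise signed permutation $\Pi$, it equals
$$(L^\star)^2\|x-\Pi x'\|^2-\|T(x)-T(\Pi x')\|^2\ge0.$$
By Cauchy–Schwarz, each block of $|C|$ is doubly substochastic, and is therefore dominated entrywise by a doubly stochastic matrix. Birkhoff's theorem then places $C$ in the convex hull of the matrices $\Pi$. Hence $\|Y-Y'\|\le L^\star\|X-X'\|$.

Taking $X'=X$ shows that $Y$ does not depend on the decomposition. The map $X\mapsto Y$ inherits its range and fixed points from $T$.

**Lower bound.** Let $F$ be a Lipschitz map with the stated properties. Let $\mathcal D$ be the set of positive semidefinite block-diagonal matrices of trace $1$ supported on $N\times N$, where $N$ attains (1). For $X\in\mathcal D$, let $G(X)$ be the $N\times N$ submatrix of $F(X)$.

The matrix $G(X)$ is singular. Otherwise each block of $F(X)$ would have rank at least the number of its indices in $N$, which would imply $N\in\mathcal M$.

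Apply Brouwer's theorem to $X\mapsto\operatorname{proj}_{\mathcal D}(X-G(X)^\top G(X))$. As in $(\ast)$, a fixed point satisfies $\langle X,G(X)^\top G(X)\rangle=0$, so $G(X)X=0$. Diagonalize blockwise as $X=A\operatorname{diag}(u)A^\top$ with $u\in\Delta(N)$. Choose $K$ and $\mu\ge\kappa^\star$ as in A.4, and put $Z:=A\operatorname{diag}(u_K/\mu)A^\top$.

Then $F(Z)=Z$. Also $\langle F(X),Z\rangle=0$, because the range of $Z$ lies in that of $X$. Consequently
$$\|F(Z)-F(X)\|^2\ge\frac{\|u\|^2}\mu,\qquad\|Z-X\|^2=\frac{1-\mu}\mu\|u\|^2,$$
and $\operatorname{Lip}(F)\ge L^\star$. ∎

### A.7 Inexact solutions – Proof of Proposition 7

The feasibility argument in A.3 applies to every point of $W$. With $w=w(x)$, (6) and (7) give
$$\varepsilon\ge\Phi_x(w)-\Phi_x(\hat w)\ge\tfrac12\min(\eta,c)\,\|x\circ(\hat w-w)\|^2.$$
The function $r$ is $(1/c)$-Lipschitz, and the bound follows. ∎

For the running time, take $\gamma=0$ and the polytope (5), so that $c,\eta\ge1/n$. For $0<\tau<1$, replacing $z$ by $(1-\tau)z+\tau1_{[n]}/n$ lowers $\Phi_x$ by at most $\|x\|^2\log\frac1{1-\tau}$, because $0\le tg(t)\le1$. We may therefore impose $z_i\ge\tau/n$, with $\tau$ polynomially small in $\varepsilon/n$. On this polytope the objective is concave and its gradient has norm at most $n\|x\|^2/\tau$. The ellipsoid method maximizes such a function in time polynomial in the input size and in the logarithms of the gradient bound and the inverse accuracy (Grötschel et al., 1988).

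### A.8 Smooth operator – Proof of Proposition 8

**Smoothness.** The second derivative of $t\,r_\delta(t)=\mathbb E(t-\xi)_+$ is the density of $\xi$. So $r_\delta$, $g_\delta$ and $U_\delta$ are $C^\infty$ on $(0,1]$. The function $g_\delta$ is an average of the functions $g$ in (2) over thresholds in $[\kappa,1)$. It is therefore nonnegative and decreasing.

The polytope $W$ is bounded and full-dimensional. Hence $\nabla^2\Omega\prec0$ on its interior, and $\Omega\to-\infty$ at its boundary. The maximizer $w=w_\delta(x)$ thus exists, is unique, and is characterized by
$$x^2\circ g_\delta(w)+\delta\nabla\Omega(w)=0.\tag{9}$$
The derivative of the left side in $w$ is $-H\prec0$. The implicit function theorem gives smoothness and the Jacobian formula. Feasibility holds because $r_\delta$ vanishes on $(0,c]$.

**Lipschitz constant.** Apply Proposition 2 with threshold $\xi$, take expectations, and use Jensen's inequality on the squared term. This gives the same inequality for $(r_\delta,g_\delta)$. For two inputs, (9) and the concavity of $\Omega$ give
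$$\big\langle x^2\circ g_\delta(w)-(x')^2\circ g_\delta(w'),\,w-w'\big\rangle\ge0.$$
Summing over coordinates as in A.3 proves the bound.

**Error.** On $(0,1]$ we have $|r_\delta-r|\le\delta/c$ and $|U_\delta-U|\le\delta/c^2$. For $v\in W$, (9) gives
$$\langle x^2\circ g_\delta(w),v-w\rangle=\delta\sum_j\Big(1-\frac{\ell_j(v)}{\ell_j(w)}\Big)\le\delta J.$$
By concavity of $U_\delta$, it follows that
$$\Phi_x(w_\delta(x))\ge\max_W\Phi_x-\delta J-2\delta\|x\|^2/c^2.$$
Apply Proposition 7 with $\hat w=w_\delta(x)$. Replacing $r$ by $r_\delta$ in the output adds an error of at most $\delta\|x\|/(c(1-c))$, which gives the stated estimate. ∎
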